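\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SLg}{\mathrm{SL}_2(\mathbb{R})}
\newcommand{\sla}{\mathfrak{sl}_2(\mathbb{R})}
\newcommand{\SO}{\mathrm{SO}(2)}
\newcommand{\T}{\mathrm{T}}
\newcommand{\MAS}{\mathrm{MaxStr}}
\newcommand{\MD}{\mathcal{M}}
\newcommand{\ND}{\mathcal{N}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\UD}{\mathcal{U}}
\newcommand{\Tcut}{t_{\mathrm{cut}}}
\newcommand{\Tcon}{t_{\mathrm{con}}}
\newcommand{\Tmax}{t_{\mathrm{Max}}}

\title[A Short Proof of the Optimal Synthesis on $\SLg$]{A Short Proof of the Optimal Synthesis on $\SLg$ with the Left-Invariant Frobenius Metric}
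\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Equip $\SLg$ with the left-invariant Riemannian metric defined by $\frac12\tr(\xi\eta^\T)$. Lau and Bravo-Doddoli showed that the exponential map is a diffeomorphism from the domain bounded by the first Maxwell time onto the complement of the symmetric negative-definite matrices. We give a short proof. In coordinates built from the matrix logarithm and the polar decomposition, the exponential map changes only one variable, an angle, and does so with derivative at least one. The proof needs no Jacobi fields and no global inverse function theorem, and it treats elliptic, parabolic, and hyperbolic initial velocities together. The same coordinates give the cut time, the first conjugate time, and the injectivity radius $\frac{\pi\sqrt{14}}{4}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

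This paper concerns the shortest paths on $\SLg$ for the left-invariant Riemannian metric determined by
$$\langle\xi,\eta\rangle\coloneqq\tfrac12\tr(\xi\eta^\T),\qquad \xi,\eta\in\sla .$$
The main theorem of Lau and Bravo-Doddoli \cite[Theorem 1.6]{LB} says that the Riemannian exponential map, stopped before the first Maxwell time, is a diffeomorphism onto the complement of the Maxwell stratum. We prove it, as Theorem \ref{thm:main} below, from the monotonicity of an angle in two directions: along the cosets of $\SO$ and along the geodesics.

Podobryaev and Sachkov \cite{PS} had earlier found the cut time and the cut locus for a family of metrics containing this one. Both \cite{PS} and \cite{LB} separate the initial velocities into three types, compute the first conjugate time, compare it with the first Maxwell time, and study how the latter depends on the velocity. The proof in \cite{LB} then shows that the restricted exponential map is proper and that its target is simply connected, and concludes by Hadamard's global diffeomorphism theorem. Our proof uses none of these steps. Kwapisz \cite{Kw} treats the shortest-path problem on the universal cover, again for a family of metrics. He reduces it to a scalar equation after showing that a geodesic whose projection to the hyperbolic plane runs more than once around a circle is not minimizing. Our argument also ends in a scalar equation, but for the theorem at hand no separate analysis of such geodesics is needed. In the sub-Riemannian problem, the symmetric negative-definite matrices appear as part of the cut locus in the work of Boscain and Rossi \cite{BR}.

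Several ingredients are borrowed. The formula for the geodesics is well known \cite{Br,PS,LB}, as is the closed form of the logarithm on $\SLg$; see \cite[Section 8.3]{NNF}. Bryant \cite{Br} handles the three types of velocity at once by means of entire functions, as we do. Most importantly, the function $c$ in Eq.~\eqref{eq:c} and the lower bound for its derivative occur in Bonnefont's saddle-point analysis of the subelliptic heat kernel of $\SLg$ \cite{Bo}; see also \cite{BB,Wa}. Our contribution is to recognize that the saddle-point variable of those papers is a polar angle of $\exp(\xi^\T)$, that it puts the whole Riemannian exponential map in triangular form, and that the domain bounded by the Maxwell time then becomes a product. We prove all of these ingredients below. Only textbook facts are quoted: the Euler--Poincar\'e equation, the polar decomposition, and, for the corollaries, two basic properties of minimizing geodesics.

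We now fix notation and state the results. Let $\Exp\colon\sla\to\SLg$ be the Riemannian exponential map at the identity, and let $\exp$ be the matrix exponential. Put
$$J\coloneqq\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad k(\theta)\coloneqq\exp(\theta J),\qquad c(\xi)\coloneqq\langle\xi,J\rangle .$$
The unit sphere of $\sla$ is the union of the sets
$$\Gamma_\omega\coloneqq\{\xi\in\sla:\|\xi\|=1,\ c(\xi)=\omega\},\qquad \omega\in[-1,1].$$
We write $\PD$ for the manifold of symmetric positive-definite matrices in $\SLg$, and we use the entire functions
$$C(\delta)\coloneqq\cos\sqrt\delta,\qquad S(\delta)\coloneqq\frac{\sin\sqrt\delta}{\sqrt\delta}.$$
Thus $C(-s^2)=\cosh s$, $S(-s^2)=(\sinh s)/s$, and $C(0)=S(0)=1$.

For $\xi\in\Gamma_\omega$, the \textbf{first conjugate time} $\Tcon(\omega)$ is the least $t>0$ such that $d\Exp$ is singular at $t\xi$, or $\infty$ if there is none. The points reached at these times form the \textbf{first conjugate locus}.

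\begin{Theorem}\label{thm:con}
If $2\omega^2>1$, then $\Tcon(\omega)=\pi/\sqrt{2\omega^2-1}$. Otherwise $\Tcon(\omega)=\infty$. The first conjugate locus is $\SO$.
\end{Theorem}

For $\omega\neq0$ and $\xi\in\Gamma_\omega$, the \textbf{first Maxwell time} $\Tmax(\omega)$ is the least $t>0$ such that $\Exp(t\xi)=\Exp(t\eta)$ for some $\eta\in\Gamma_{-\omega}$. As in \cite{LB}, we put $\Tmax(0)\coloneqq\infty$. The proofs will show that $\Tcon$ and $\Tmax$ depend only on $\omega$.

\begin{Theorem}\label{thm:max}
Let $0<|\omega|\le1$ and $\delta=2\omega^2-1$. Then $\Tmax(\omega)$ is the first positive root of
\begin{equation}\label{eq:max}
C(\delta t^2)\sin(2\omega t)-\omega t\,S(\delta t^2)\cos(2\omega t)=0,
\end{equation}
and $\frac{\pi}{2|\omega|}<\Tmax(\omega)\le\frac{\pi}{|\omega|}$.
\end{Theorem}

\begin{Prop}\label{prp:min}
The function $\Tmax$ is even, and it is smooth on $(0,1)$. Its minimum on $(0,1]$ is $\frac{\pi\sqrt{14}}4$, attained only at $\omega=\frac3{\sqrt{14}}$.
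\end{Prop}

The \textbf{Maxwell stratum} is the set
$$\MAS\coloneqq\{\Exp(\Tmax(\omega)\xi):\omega\in(0,1],\ \xi\in\Gamma_\omega\}.$$

\begin{lemma}\label{lem:str}
$\MAS=-\PD$, the set of symmetric negative-definite matrices in $\SLg$.
\end{lemma}

The main theorem concerns the sets
$$\MD\coloneqq\{t\xi:\omega\in[-1,1],\ \xi\in\Gamma_\omega,\ 0\le t<\Tmax(\omega)\},\qquad \ND\coloneqq\SLg\setminus\MAS .$$

\begin{Theorem}\label{thm:main}
The sets $\MD$ and $\ND$ are open, and $\Exp$ maps $\MD$ diffeomorphically onto $\ND$.
\end{Theorem}

The \textbf{cut time} $\Tcut$ of a unit-speed geodesic $\gamma$ is the supremum of the times $t$ for which $\gamma|_{[0,t]}$ is minimizing. The points reached from $\Id$ at finite cut times form the \textbf{cut locus}. A geodesic is \textbf{equi-optimal} if shifting its time parameter leaves its cut time unchanged.

\begin{Cor}\label{cor:cut}
A geodesic with initial velocity in $\Gamma_\omega$ has cut time $\Tmax(\omega)$. In particular, it minimizes for all time if and only if $\omega=0$, and the cut locus of $\Id$ is $-\PD$.
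\end{Cor}

\begin{Cor}\label{cor:rest}
The injectivity radius is $\frac{\pi\sqrt{14}}4$, the cut locus of $\Id$ meets the first conjugate locus exactly at $-\Id$, and all geodesics are equi-optimal.
\end{Cor}

Our statements about conjugate points refer to the first conjugate locus, whereas the definition in \cite{LB} includes all conjugate points. Remark \ref{rem:con} explains why the restriction is necessary. It has no bearing on Theorem \ref{thm:main}, whose proof uses neither Theorem \ref{thm:con} nor Proposition \ref{prp:min}. That proof has three steps:
\begin{enumerate}
\item For $\det\xi<\pi^2$, write $\exp(\xi^\T)=p\,k(-\psi)$ with $p\in\PD$. Then $\Exp(\xi)=p\,k(\Theta)$ with the same $p$, and $\partial\Theta/\partial\psi\ge1$.
\item Along each geodesic the angle $\Theta$ is monotone, and the first Maxwell time is the time at which it reaches $\pm\pi$.
\item Hence $(p,\Theta)$ identifies both $\MD$ and $\ND$ with $\PD\times(-\pi,\pi)$.
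\end{enumerate}
These steps are carried out in Sections \ref{sec:fib}, \ref{sec:rad}, and \ref{sec:glo}, respectively.

\section{Fiberwise Study}\label{sec:fib}

In this section, we put the exponential map in triangular form. Subsection \ref{subsec:geo} recalls the polar decomposition and the geodesics, and Subsection \ref{subsec:log} recalls the logarithm. Subsection \ref{subsec:tri} combines them and ends with the proof of Theorem \ref{thm:con}.

\subsection{The Group and Its Geodesics}\label{subsec:geo}

Every $\xi\in\sla$ satisfies
\begin{equation}\label{eq:alg}
\xi-\xi^\T=2c(\xi)J,\qquad \det\xi=2c(\xi)^2-\|\xi\|^2,\qquad \xi^2=-(\det\xi)\Id .
\end{equation}
The polar decomposition states that $(p,\theta)\mapsto p\,k(\theta)$ is a diffeomorphism from $\PD\times\R/2\pi\mathbb Z$ onto $\SLg$. To read off the angle, define an $\R$-linear function on $2\times2$ matrices by
$$z(g)\coloneqq\tfrac12(g_{11}+g_{22})+\tfrac i2(g_{21}-g_{12}).$$
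Then $z(\xi^\T)=-i\,c(\xi)$ for $\xi\in\sla$, and $z(gJ)=i\,z(g)$. Consequently,
\begin{equation}\label{eq:polar}
z\big(p\,k(\theta)\big)=re^{i\theta},\qquad\text{where } r\coloneqq\tfrac12\tr p\ge1 .
\end{equation}
Here $r=1$ only for $p=\Id$.

\begin{lemma}\label{lem:geo}
Let $\xi\in\sla$ and $c=c(\xi)$. Then
\begin{equation}\label{eq:geo}
\Exp(\xi)=\exp(\xi^\T)\,k(2c).
\end{equation}
Moreover, $\Exp(\xi)^\T=\Exp(\eta)$ for some $\eta$ with $\|\eta\|=\|\xi\|$ and $c(\eta)=-c$.
\end{lemma}

\begin{proof}
By the Euler--Poincar\'e equation \cite[Appendix 2]{Ar}, a curve $\gamma$ is a geodesic if and only if $u=\gamma^{-1}\dot\gamma$ satisfies $\langle\dot u,v\rangle=\langle u,[u,v]\rangle$ for all $v\in\sla$. For our inner product this reads $\dot u=[u^\T,u]=2c(u)[u,J]$. The curve $\gamma(t)=\exp(t\xi^\T)k(2ct)$ has
\begin{equation}\label{eq:u}
u(t)=k(-2ct)\,\xi^\T k(2ct)+2cJ=k(-2ct)\,\xi\,k(2ct).
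\end{equation}
Thus $u(0)=\xi$, $c(u)=c$, and $\dot u=2c[u,J]$, which proves Eq.~\eqref{eq:geo}.

The vector $\eta\coloneqq k(-2c)\,\xi^\T k(2c)$ has $\|\eta\|=\|\xi\|$ and $c(\eta)=-c$, and Eq.~\eqref{eq:geo} gives $\Exp(\eta)=k(-2c)\exp(\xi)=\Exp(\xi)^\T$.
\end{proof}

\subsection{The Matrix Logarithm}\label{subsec:log}

The last identity in Eq.~\eqref{eq:alg} gives
\begin{equation}\label{eq:exp}
\exp(\xi)=C(\det\xi)\Id+S(\det\xi)\,\xi .
\end{equation}
On $(-\infty,\pi^2)$ we have $S>0$ and $C'=-S/2$. So $C$ is a decreasing diffeomorphism from this interval onto $(-1,\infty)$. Let $L$ be its inverse, and define
$$h(x)\coloneqq\frac1{S(L(x))}>0\quad(x>-1),\qquad \UD\coloneqq\{\xi\in\sla:\det\xi<\pi^2\}.$$
The identities $C'=-S/2$ and $C^2+\delta S^2=1$ become
\begin{equation}\label{eq:L}
L'=-2h,\qquad (1-x^2)h^2=L .
\end{equation}

\begin{lemma}\label{lem:log}
The map $\exp$ is a diffeomorphism from $\UD$ onto $\{g\in\SLg:\tr g>-2\}$, with inverse
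\begin{equation}\label{eq:log}
g\longmapsto h(x)(g-x\Id),\qquad x=\tfrac12\tr g .
\end{equation}
Furthermore,
\begin{equation}\label{eq:h}
(1-x^2)h'=xh-1,\qquad h'\le0,\qquad \lim_{x\to-1^+}h(x)=\infty .
\end{equation}
\end{lemma}

\begin{proof}
If $\xi\in\UD$ and $g=\exp(\xi)$, then Eq.~\eqref{eq:exp} gives $x=C(\det\xi)>-1$ and $\xi=h(x)(g-x\Id)$. Conversely, let $g\in\SLg$ have $x>-1$. The traceless matrix $h(x)(g-x\Id)$ has determinant $h(x)^2(1-x^2)=L(x)<\pi^2$, so its exponential is $g$ by Eq.~\eqref{eq:exp}. Both maps are smooth.

Differentiating the second identity in Eq.~\eqref{eq:L} and dividing by $2h$ gives the differential equation. The function $S(\delta)=\int_0^1C(s^2\delta)\,ds$ decreases on $(-\infty,\pi^2)$ because $C$ does. Since $L$ also decreases, $S\circ L$ increases, and so $h'\le0$. The limit follows from $S(\pi^2)=0$.
\end{proof}

\subsection{The Triangular Form and Conjugate Points}\label{subsec:tri}

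By Eq.~\eqref{eq:polar}, the matrix $p\,k(-\psi)$ has half-trace $r\cos\psi$. Hence, by Lemma \ref{lem:log} and the polar decomposition, the equation
$$\exp(\xi^\T)=p\,k(-\psi)$$
defines global smooth coordinates $(p,\psi)$ on $\UD$. Their range is
$$p\in\PD,\qquad |\psi|<\psi_r\coloneqq\arccos(-1/r)\in(\tfrac\pi2,\pi].$$
Applying $z$ to Eq.~\eqref{eq:log} expresses $c=c(\xi)$ in these coordinates:
\begin{equation}\label{eq:c}
c=r\sin\psi\;h(r\cos\psi).
\end{equation}
Eq.~\eqref{eq:geo} now takes the triangular form
\begin{equation}\label{eq:tri}
\Exp(\xi)=p\,k(\Theta),\qquad\text{where } \Theta\coloneqq2c-\psi .
\end{equation}
We regard $p$ and $\Theta$ as smooth functions on $\UD$, with $\Theta$ real-valued. At the origin, $\Theta=0$.

\begin{Prop}\label{prp:tri}
We have $\partial\Theta/\partial\psi\ge1$, and $(p,\Theta)$ is a diffeomorphism from $\UD$ onto
$$\Omega\coloneqq\{(p,\theta)\in\PD\times\R:\ p\ne\Id\ \text{ or }\ |\theta|<\pi\}.$$
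\end{Prop}

\begin{proof}
Fix $p$ and put $x=r\cos\psi$, so that $r^2\sin^2\psi=(1-x^2)+(r^2-1)$. By Eqs.~\eqref{eq:c} and \eqref{eq:h},
$$\frac{\partial c}{\partial\psi}=xh(x)-r^2\sin^2\psi\;h'(x)=1-(r^2-1)h'(x)\ge1 .$$
Hence $\partial\Theta/\partial\psi\ge1$, and $(p,\psi)\mapsto(p,\Theta)$ is an injective local diffeomorphism.

It remains to find the image. If $p=\Id$, then $r=1$ and the derivative equals $1$. Thus $\Theta=\psi$, which runs over $(-\pi,\pi)$. If $p\neq\Id$ and $\psi\to\pm\psi_r$, then $r\sin\psi\to\pm\sqrt{r^2-1}\ne0$ and $h(x)\to\infty$. Thus $\Theta\to\pm\infty$, and $\Theta$ runs over $\R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:con}]
By Eq.~\eqref{eq:tri} and Proposition \ref{prp:tri}, $d\Exp$ is nonsingular on $\UD$. For $\xi\in\Gamma_\omega$ we have $\det(t\xi)=(2\omega^2-1)t^2$. So the ray through $\xi$ stays in $\UD$ if $2\omega^2\le1$, and otherwise meets the smooth surface $\{\det=\pi^2\}$ at $t=\pi/\sqrt{2\omega^2-1}$. On this surface $\Exp=-k(2c)$, by Eqs.~\eqref{eq:geo} and \eqref{eq:exp}. The surface is thus mapped into a curve, so $d\Exp$ is singular at each of its points. Its image is all of $\SO$, since $c$ takes every value in $[\pi,\infty)$ on it.
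\end{proof}

\begin{Remark}\label{rem:con}
Later conjugate points need not lie in $\SO$; compare \cite{Br}. For $\frac1{\sqrt2}<\omega<1$, the determinant of Jacobi fields computed in \cite[Subsection 2.2]{LB} contains the factor $\sin\tau-2(1-\omega^2)\tau\cos\tau$, where $\tau=t\sqrt{2\omega^2-1}$. This factor has a zero in $(\pi,\frac{3\pi}2)$. There $\sin\tau\ne0$, so Eqs.~\eqref{eq:geo} and \eqref{eq:exp} show that the corresponding point is not a rotation. We make no use of this remark.
\end{Remark}

\section{Radial Study}\label{sec:rad}

In this section, we follow the polar angle along a geodesic. In Subsection \ref{subsec:max}, this yields Theorem \ref{thm:max}, Lemma \ref{lem:str}, and a description of $\MD$ in terms of $\Theta$. Subsection \ref{subsec:min} proves Proposition \ref{prp:min} and is needed only for the injectivity radius.

\subsection{Maxwell Times}\label{subsec:max}

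Let $\xi\in\Gamma_\omega$ and $\delta=\det\xi=2\omega^2-1$. Put $a(t)=C(\delta t^2)$ and $b(t)=tS(\delta t^2)$, so that $\dot a=-\delta b$, $\dot b=a$, and $a^2+\delta b^2=1$. By Eqs.~\eqref{eq:geo} and \eqref{eq:exp},
\begin{equation}\label{eq:z}
z_\omega(t)\coloneqq z\big(\Exp(t\xi)\big)=(a-i\omega b)\,e^{2i\omega t}.
\end{equation}
By Eq.~\eqref{eq:polar}, $|z_\omega|\ge1$. Let $\theta_\omega$ be the continuous argument of $z_\omega$ with $\theta_\omega(0)=0$. It is a polar angle of $\Exp(t\xi)$, and
\begin{equation}\label{eq:theta}
\dot\theta_\omega=2\omega+\frac{\omega(b\dot a-a\dot b)}{|z_\omega|^2}=\omega\Big(2-\frac1{|z_\omega|^2}\Big).
\end{equation}
In particular, $\theta_0\equiv0$, and $1\le\dot\theta_\omega/\omega<2$ for $\omega\ne0$.

\begin{proof}[Proof of Theorem \ref{thm:max}]
By Eq.~\eqref{eq:theta}, $|\theta_\omega|$ increases strictly for $t\geq0$ and equals $\pi$ at a unique time $T\in(\frac\pi{2|\omega|},\frac\pi{|\omega|}]$. Thus $T$ is the first positive zero of $\im z_\omega$, which is the left side of Eq.~\eqref{eq:max}.

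By Eq.~\eqref{eq:z}, $z_{-\omega}=\overline{z_\omega}$. If $\Exp(t\xi)=\Exp(t\eta)$ with $t>0$ and $\eta\in\Gamma_{-\omega}$, then $z_\omega(t)$ is real, and hence $t\ge T$. On the other hand, $\Exp(T\xi)$ has polar angle $\pm\pi$, so it lies in $-\PD$ and equals its transpose. By Lemma \ref{lem:geo}, it equals $\Exp(T\eta)$ for some $\eta\in\Gamma_{-\omega}$. Therefore $\Tmax(\omega)=T$.
\end{proof}

\begin{lemma}\label{lem:M}
$\MD=\{\eta\in\UD:|\Theta(\eta)|<\pi\}$. Moreover, every $\eta\in\UD$ with $\Theta(\eta)=\pi$ has the form $\Tmax(\omega)\xi$ with $\omega>0$ and $\xi\in\Gamma_\omega$.
\end{lemma}

\begin{proof}
Write $\eta=t\xi$ with $t\ge0$ and $\xi\in\Gamma_\omega$. If $t<\Tmax(\omega)$, then
$$\det\eta=(2\omega^2-1)t^2\le\omega^2t^2<\pi^2 .$$
Thus $\MD\subseteq\UD$. Now let $\eta\in\UD$. The segment from $0$ to $\eta$ lies in $\UD$, and along it $\Theta$ is a continuous polar angle of $\Exp$ that starts at $0$. Hence $\Theta(\eta)=\theta_\omega(t)$. By the preceding proof, $|\theta_\omega(t)|<\pi$ exactly when $t<\Tmax(\omega)$; for $\omega=0$ both conditions always hold. Likewise, $\theta_\omega(t)=\pi$ exactly when $\omega>0$ and $t=\Tmax(\omega)$.
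\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:str}]
The proof of Theorem \ref{thm:max} gave $\MAS\subseteq-\PD$. Let $p\in\PD$. If $p\ne\Id$, then $(p,\pi)\in\Omega$, so Proposition \ref{prp:tri} provides $\eta\in\UD$ with $\Theta(\eta)=\pi$ and $\Exp(\eta)=-p$. By Lemma \ref{lem:M}, $-p\in\MAS$. Finally, $J\in\Gamma_1$ and $\Exp(tJ)=k(t)$, so $\Tmax(1)=\pi$ and $-\Id\in\MAS$.
\end{proof}

\subsection{The Minimum of the First Maxwell Time}\label{subsec:min}

The auxiliary function $f$ below is a Riemannian analogue of the phase function in \cite{Bo,Wa}.

\begin{proof}[Proof of Proposition \ref{prp:min}]
Evenness follows from $\theta_{-\omega}=-\theta_\omega$. Smoothness follows from the implicit function theorem applied to $\theta_\omega(t)=\pi$, since $\dot\theta_\omega>0$ for $\omega>0$.

Let $0<\omega<1$, $T=\Tmax(\omega)$, and $\eta=T\xi$ with $\xi\in\Gamma_\omega$. Then $\det\eta<\omega^2T^2\le\pi^2$. So $\eta$ lies in $\UD$, with coordinates $(p,\psi_*)$ say, and $\Theta(\eta)=\theta_\omega(T)=\pi$. Keeping $p$ fixed, define
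$$f(\psi)\coloneqq\tfrac12(\pi+\psi)^2-L(r\cos\psi),\qquad|\psi|<\psi_r .$$
Eqs.~\eqref{eq:L} and \eqref{eq:c} give $f'=\pi-\Theta$. By Proposition \ref{prp:tri}, $f$ is strictly concave, with its maximum at $\psi_*$. Since $2c(\eta)=\pi+\psi_*$ and $\det\eta=L(r\cos\psi_*)$, Eq.~\eqref{eq:alg} yields
$$T^2=2c(\eta)^2-\det\eta=f(\psi_*)\ge f\big(\tfrac\pi2\big)=\frac{9\pi^2}8-\frac{\pi^2}4=\Big(\frac{\pi\sqrt{14}}4\Big)^2 .$$
Equality holds exactly when $\psi_*=\frac\pi2$. In that case $c(\eta)=\frac{3\pi}4$, and so $\omega=c(\eta)/T=\frac3{\sqrt{14}}$.

This case does occur. Since $h(0)=\frac\pi2$, a point of $\UD$ with $r=\frac32$ and $\psi=\frac\pi2$ has $\Theta=\pi$. By Lemma \ref{lem:M} it has the form $\Tmax(\omega)\xi$ with $\omega>0$, and $\omega\neq1$ because $p\ne\Id$. Finally, $\Tmax(1)=\pi>\frac{\pi\sqrt{14}}4$.
\end{proof}

\section{Global Study}\label{sec:glo}

In this section, we combine Proposition \ref{prp:tri} with Lemmas \ref{lem:M} and \ref{lem:str} to prove the main theorem, and then deduce the corollaries.

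\subsection{Proof of Theorem \ref{thm:main}}

The open set $\PD\times(-\pi,\pi)$ is contained in $\Omega$. By Proposition \ref{prp:tri} and Lemma \ref{lem:M}, the set $\MD$ is open and
$$(p,\Theta)\colon\MD\longrightarrow\PD\times(-\pi,\pi)$$
is a diffeomorphism. By the polar decomposition, $(p,\theta)\mapsto p\,k(\theta)$ is a diffeomorphism from $\PD\times(-\pi,\pi)$ onto the open set $\SLg\setminus(-\PD)$, which is $\ND$ by Lemma \ref{lem:str}. By Eq.~\eqref{eq:tri}, the composition of these two maps is $\Exp|_\MD$. \qed

\subsection{Consequences for Optimality}

We use two standard facts. First, $\Exp$ is defined on all of $\sla$, so by the Hopf--Rinow theorem every point is joined to $\Id$ by a minimizing geodesic. Second, if two distinct geodesic segments have the same endpoints and the same length, then no proper extension of either is minimizing. See \cite[Chapters 7 and 13]{dC}.

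\begin{proof}[Proof of Corollary \ref{cor:cut}]
The second fact gives $\Tcut\le\Tmax(\omega)$ for every geodesic with initial velocity in $\Gamma_\omega$. Conversely, let $\eta\in\MD$. Choose a minimizing unit-speed geodesic from $\Id$ to $\Exp(\eta)$, with initial velocity $\xi\in\Gamma_{\omega'}$ and length $t$. By the inequality just proved, $t\le\Tmax(\omega')$. Equality would put $\Exp(\eta)$ in $-\PD$, whereas it lies in $\ND$. Thus $t\xi\in\MD$, and Theorem \ref{thm:main} gives $t\xi=\eta$. So every geodesic minimizes before its first Maxwell time, and $\Tcut=\Tmax(\omega)$.

This time is infinite only for $\omega=0$. All cut points lie in $-\PD$ by the proof of Theorem \ref{thm:max}, and they fill $-\PD$ by Lemma \ref{lem:str}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rest}]
By left invariance, the injectivity radius is the infimum of the cut times of the geodesics from $\Id$. It equals $\frac{\pi\sqrt{14}}4$ by Corollary \ref{cor:cut} and Proposition \ref{prp:min}. The second claim follows from Theorem \ref{thm:con} and the identity $(-\PD)\cap\SO=\{-\Id\}$.

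For the last claim, it suffices to consider a geodesic $\gamma$ from $\Id$ with initial velocity in $\Gamma_\omega$. The curve $t\mapsto\gamma(t_0+t)$ is a left translate of the geodesic from $\Id$ with initial velocity $u(t_0)$. By Eq.~\eqref{eq:u}, $u(t_0)\in\Gamma_\omega$. Its cut time is therefore $\Tmax(\omega)$ for every $t_0$.
\end{proof}

\end{document}
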